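\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\score}{\mathsf{s}}
\newcommand{\lag}{\mathsf{L}}

\title{\bf Tight Bounds for Bit-Constrained Stochastic\\ Optimization under Correlated Noise via a\\ Multiscale Fisher-Information Inequality}
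\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision training raises the question of how many rounds an optimizer needs when it receives only
$B$ bits per stochastic gradient. For quadratics with Gaussian gradient noise, \citet{kim} proved the
product-form bound $T=\Omega((\sigma^2d/\eps^2)\max\{1,d/B\})$. That theorem assumes that the noise is
independent in time, that it is isotropic, and that the encoder sees one gradient at a time. We prove a
lower bound that needs none of these assumptions and contains Kim's as a special case
(Theorem~\ref{thm:main}). It rests on a new multiscale bound on the Fisher information of an interactive
transcript. A fixed-length scheme matches it up to constants on two large classes of noise. For every
convex or reversible matrix autocovariance, long memory included, and encoders that see the last $w$
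gradients, the minimax gap after a start-up period is of order
\[
\Tr V_T+\frac{(\Tr V_w^{1/2})^2}{BT},
\]
where $V_n$ is the covariance of an $n$-step average of the noise (Theorem~\ref{thm:mix}). For
autoregressive noise of any fixed order with coherence time $\tau$, the bit penalty is
$\max\{1,d/(B(w+\tau))\}$ (Theorem~\ref{thm:ar}). In particular, the costs of positive correlation and of
quantization \emph{add}. This disproves the extension stated by Kim, in which they multiply. For noise
outside the two classes both bounds remain valid, but we do not show that they meet.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large models are now trained with gradients held in four-bit formats \citep{tseng,nvidia}. A basic
theoretical question is how the number of optimization steps must grow as the number of bits per step
shrinks. \citet[Thm.~3]{kim} answers it for $f_\theta(x)=\frac12\|x-\theta\|^2$ on $\R^d$ with independent
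$\Ncal(0,\sigma^2I_d)$ gradient noise. If each gradient is compressed to $B$ bits, an expected gap of
$\eps^2$ requires
\begin{equation}
\label{eq:kim}
T\ \ge\ \frac{\sigma^2d^2}{4\eps^2\min\{2\ln2\cdot B,\ d\}}
\end{equation}
rounds. \citet{jiang} showed that this order is attained with the same oracle.

The proof of \eqref{eq:kim} charges each message for the information it carries about one fresh sample.
No fresh sample exists when successive gradients share noise, or when the encoder keeps a sliding buffer.
For AR(1) noise with coefficient $\rho$, \citet[Cor.~2]{kim} states that the whole bound is multiplied by
$(1+\rho)/(1-\rho)$. We show that this can be too large by a factor of order $d$, and we find the correct
form of the theorem.

\paragraph{Contributions and their status.} The results below are proved in full. Borrowed ideas are
credited in Section~\ref{sec:related} and Remark~\ref{rem:credit}.
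\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Multiscale Fisher inequality} (Lemma~\ref{lem:multi}), \emph{the main technical step}. Split
the noise into independent moving averages. Each one forces the transcript to spend bits in proportion to
its Fisher information. We show that these costs add over all time scales, with no loss in the number of
scales.
\item \textbf{General lower bound} (Theorem~\ref{thm:main}). It is non-asymptotic and allows correlated,
anisotropic noise and encoders with memory. It reduces to \eqref{eq:kim} in Kim's setting.
\item \textbf{Achievability} (Theorem~\ref{thm:upper}) for every stationary Gaussian noise and every
$B\ge1$, with fixed-length messages and unbounded gradients.
\item \textbf{Matching rates} for convex and reversible autocovariances, with absolute constants
(Theorem~\ref{thm:mix}), and for isotropic autoregressions, with constants depending only on the order
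(Theorem~\ref{thm:ar}).
\item \textbf{A correction} (Corollary~\ref{cor:ar1}). For AR(1) noise and memoryless encoders, the
complexity at small $\eps$ is
\[
\Theta\Big(\frac{\sigma^2d}{\eps^2}\Big[\frac{1+\rho}{1-\rho}+(1+\rho)\frac dB\Big]\Big),
\]
with constants that do not depend on $\rho\in(-1,1)$.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Bit-constrained first-order optimization (closest prior work).} \citet{ratq} and
\citet{acharya} obtain the $d/B$ penalty for bounded oracles, the latter for adaptive encoders and also for
strongly convex objectives. \citet{menart} treat exact subgradients. \citet{kim} treats the Gaussian
oracle, and \citet{jiang} match that bound using unbiased one-bit codes on the whole real line. The
stochastic lower bounds proved in this line use fresh noise in every round.

\paragraph{Communication-constrained estimation.} Gaussian mean estimation from independent compressed
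samples is well understood \citep{braverman,caiwei,kipnis}. We use the Fisher-information method of
\citet{bho} and \citet{bo}. With correlated noise, \citet{kar} analyze uniform quantizers for sensors with
AR(1) drift. \citet{jinan} study the different problem of tracking an autoregressive process. We know of no
earlier converse for the mean, valid for arbitrary interactive encoders, that has the right dependence on
the correlation time.

\paragraph{Multiterminal source coding.} Gaussian converses often condition on a hidden variable that makes
the encoders independent \citep{oohama,wcw}. \citet{tvw} do so recursively for tree-structured sources. A
stationary process has overlapping dependencies, and our target is not a node of a tree. We extract a tree
from the noise by a randomly shifted dyadic partition. For achievability, we use the idea of \citet{km},
carried over to Gaussian sources by \citet{kp}, that separate encoders can convey a sum by sending residues.

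\paragraph{Probabilistic tools.} We use the van Trees inequality \citep{gl}, the representation of a convex
autocovariance as a mixture of triangles \citep{polya}, and debiasing by a randomly sampled telescoping sum
\citep{rg}. Our allocation of bits to directions is a form of importance sampling, as in \citet{wangni}.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Conventions.} Norms are Euclidean, $\preceq$ is the semidefinite order, and entropies are in
nats. The letters $c,C$ denote positive absolute constants. A subscript on a constant or on $\asymp$ shows
its only dependence. The noise $(\xi_t)_{t\in\Z}$ is a centered stationary Gaussian sequence in $\R^d$ with
known autocovariance $\Gamma(j)=\E\,\xi_t\xi_{t+j}^\top$.

\begin{definition}[$B$-bit oracle with window $w$]
\label{def:oracle}
Fix integers $B,w,T\ge1$ and a public coin $U$ independent of the noise. In round $t=1,\dots,T$, the
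optimizer picks $x_t$ as a function of $(M_{1:t-1},U)$. The oracle forms $g_t=\nabla f(x_t)-\xi_t$, and the
encoder sends
\[
M_t=Q_t(g_{t-w+1},\dots,g_t,\,M_{1:t-1},U)\in\{0,1\}^B,
\]
where indices below $1$ are omitted. The output $\hat x$ is a function of $M=M_{1:T}$ and $U$. All maps are
measurable and otherwise arbitrary.
\end{definition}

The sign of $\xi_t$ is immaterial. Kim's encoder has $w=1$, and $w\ge T$ allows full history. For
$f_\theta(x)=\frac12\|x-\theta\|^2$ and $R>0$, the minimax gap is
\[
\Risk_T=\inf_{\text{algorithms}}\ \sup_{\|\theta\|\le R}\ \E\,[f_\theta(\hat x)-f_\theta^\star].
\]
Let $T^\star(\eps)$ be the least $T$ with $\Risk_T\le\eps^2$ when $R=2\pi\eps$. This ball circumscribes
Kim's hard cube $[-\delta,\delta]^d$, where $\delta^2=4\pi^2\eps^2/d$.

\begin{remark}[Other Hessians]
A quadratic with known Hessian $H\succ0$ reduces to this case by the substitution $x\mapsto H^{1/2}x$. The
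noise becomes $H^{-1/2}\xi_t$, and $R^2/2$ bounds the initial gap.
\end{remark}

\begin{definition}[Finite-range decomposition]
\label{def:decomp}
A \emph{finite-range decomposition} is an identity in law $\xi=\xi^0+\sum_{i\ge1}\xi^i$ with independent
summands, in which $\xi^0$ is arbitrary and
\[
\xi^i_t=\sum_{j=0}^{r_i}h_{i,j}\,\eta^i_{t-j},\qquad h_{i,j}\in\R^{d\times d},\quad
\eta^i_s\stackrel{\rm iid}{\sim}\Ncal(0,I_d).
\]
We call the $\eta^i_s$ \emph{innovations}. Put $\bar h_i=\sum_jh_{i,j}$ and
$\Omega_i=\bar h_i\bar h_i^\top$. The \emph{profile} of the decomposition is
\[
\Lambda_n=\sum_{i\ge1}\frac{\Omega_i}{r_i+n},\qquad n\ge1.
\]
\end{definition}

The series converges because $\Omega_i\preceq(r_i+1)\Cov(\xi^i_t)$. Independent $\Ncal(0,\sigma^2I)$ noise
has the profile $\Lambda_n=\sigma^2I/n$. Profiles for other noises are computed in
Appendix~\ref{app:proofs}.

\section{The Reduction}
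\label{sec:reduction}

\begin{lemma}[Optimization as estimation; {\citealp[Lemma~1]{kim}}]
\label{lem:red}
Let $Y_t=\theta+\xi_t$. Algorithms for $f_\theta$ correspond exactly to protocols
$M_t=\tilde Q_t(Y_{t-w+1},\dots,Y_t,M_{1:t-1},U)$ for estimating $\theta$ with loss
$\frac12\|\hat x-\theta\|^2$.
\end{lemma}

\begin{proof}
We have $g_s=x_s-Y_s$, and the queries $x_1,\dots,x_t$ are functions of $(M_{1:t-1},U)$.
\end{proof}

From here up to Theorem~\ref{thm:main}, fix a decomposition with finitely many moving averages. Let $E$ be
the common range of the matrices $\Lambda_n$, assume $E\ne\{0\}$, and restrict $\theta$ to $E$. The
innovations of $\xi^i$ that affect $Y_{1:T}$ are indexed by $S_i=\{1-r_i,\dots,T\}$. Write
$p_\theta(m\mid U)$ for the law of the transcript, $\score=\nabla_\theta\ln p_\theta(M\mid U)\in E$ for its
score, and $J=\E_\theta\,\score\score^\top$ for its Fisher information.

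\begin{lemma}[Each component determines a projection of the score]
\label{lem:score}
Each function $\theta\mapsto p_\theta(m\mid U)$ is smooth on $E$, and is either positive or identically
zero. For every $i\ge1$,
\begin{equation}
\label{eq:score}
\bar h_i^\top\score=\E_\theta\Big[\sum_{s\in S_i}\eta^i_s\ \Big|\ M,U\Big].
\end{equation}
\end{lemma}

\begin{proof}
Adding a vector $v_i$ to every $\eta^i_s$, $s\in S_i$, adds $\bar h_iv_i$ to each of $Y_1,\dots,Y_T$. The
Gaussian change of measure therefore gives
\[
p_{\theta+\sum_i\bar h_iv_i}(m\mid U)=\E_\theta\Big[\Ind\{M=m\}
\exp\sum_i\sum_{s\in S_i}\big(\langle v_i,\eta^i_s\rangle-\tfrac12\|v_i\|^2\big)\ \Big|\ U\Big].
\]
The vectors $\sum_i\bar h_iv_i$ fill $E$, which proves the first claim. Differentiating in $v_i$ at zero
gives \eqref{eq:score}.
\end{proof}

\section{Base Lower Bounds}
\label{sec:base}

\begin{proposition}[Communication bound]
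\label{prop:comm}
For any noise, $\Risk_T\ge\frac14R^2\,4^{-(BT+1)/d}$. In particular, $T^\star(\eps)\ge d/(2B)$.
\end{proposition}

\begin{proof}
This is the usual volume argument. Draw $\theta$ uniformly from the ball. Given $U$ there are at most
$2^{BT}$ outputs, and the balls of radius $R\,2^{-(BT+1)/d}$ around them cover at most half of the volume.
This gives the first claim. If $R=2\pi\eps$ and $\Risk_T\le\eps^2$, it yields $BT\ge d\log_2\pi-1\ge d/2$.
\end{proof}

The remaining lower bounds use the van Trees inequality on a box whose shape follows the noise.

\begin{lemma}[Weighted van Trees inequality; cf.\ \citealp{gl}]
\label{lem:vt}
Let $A\succeq0$ have range $E$. If $\Tr(AJA)\le F$ for every algorithm and every $\theta\in E$, then
\[
2\Risk_T\ge\Big(\frac{\pi^2}{R^2}+\frac{F}{(\Tr A)^2}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $A$ on $E$, with eigenvalues $a_j$. Set $\delta_j^2=R^2a_j/\Tr A$.
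Take the prior $\varphi(\theta)=\prod_j\delta_j^{-1}\cos^2(\pi\theta_j/(2\delta_j))$ on
$\prod_j[-\delta_j,\delta_j]$. This box lies in the ball of radius $R$. Let
$\psi=\score+\nabla\ln\varphi(\theta)$. Since $\varphi$ vanishes on the boundary, integration by parts for
each $(m,U)$ gives $\E\langle\hat x-\theta,A\psi\rangle=\Tr A$. Since $\E_\theta\score=0$,
\[
\E\|A\psi\|^2\le F+\sum_ja_j^2\frac{\pi^2}{\delta_j^2}=F+\frac{\pi^2(\Tr A)^2}{R^2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proposition}[Statistical bound]
\label{prop:stat}
For all $B$ and $w$, $\ 2\Risk_T\ge(\pi^2/R^2+1/\Tr\Lambda_T)^{-1}$.
\end{proposition}

\begin{proof}
The vector $Z=\sum_i(r_i+T)^{-1}\bar h_i\sum_{s\in S_i}\eta^i_s$ has covariance $\Lambda_T$. By
\eqref{eq:score}, $\E_\theta[Z\mid M,U]=\Lambda_T\score$. Hence
$\Tr(\Lambda_TJ\Lambda_T)\le\E\|Z\|^2=\Tr\Lambda_T$. Apply Lemma~\ref{lem:vt} with $A=\Lambda_T$.
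\end{proof}

\section{The Multiscale Bound}
\label{sec:main}

Neither base bound couples the bit budget to the noise level. That requires a bound on the Fisher
information carried by each bit.

\begin{remark}[Why the independent-noise argument is not enough]
One can extract the largest white component of the noise, reveal the rest, and apply \eqref{eq:kim}. For
AR(1) noise with variance $\sigma^2$ and $\rho>0$, that component has variance $\sigma^2(1-\rho)/(1+\rho)$.
Corollary~\ref{cor:ar1} shows that the relevant quantity is of order $\sigma^2$. As $\rho\to1$, nearly all
of the bit cost therefore comes from noise that many encoders share.
\end{remark}

\begin{lemma}[Gaussian centroid bound; \citealp{bo,kim}]
\label{lem:centroid}
Let $Z$ be a standard Gaussian vector independent of a $\sigma$-field $\Gcal$, and let $M$ take finitely
many values. Then $\E\|\E[Z\mid M,\Gcal]\|^2\le2I(Z;M\mid\Gcal)$.
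\end{lemma}

\begin{proof}
If a law $Q$ has mean $a$, the Donsker--Varadhan formula with test function $\langle a,\cdot\rangle$ gives
$D(Q\,\|\,\Ncal(0,I))\ge\frac12\|a\|^2$. Apply this to the law of $Z$ given $(M,\Gcal)$ and average.
\end{proof}

\begin{lemma}[Multiscale Fisher inequality]
\label{lem:multi}
For every algorithm with window $w$ and every $\theta\in E$,
\[
\Tr(\Lambda_wJ)=\sum_{i\ge1}\frac{\Tr(\Omega_iJ)}{r_i+w}\ \le\ 9\ln2\cdot BT.
\]
If $w=1$ and all $r_i=0$, the constant $9$ may be replaced by $2$.
\end{lemma}

\begin{proof}
Fix $\theta$. Only the innovations $\eta^i_s$ with $s\in S_i$ are considered.

\emph{Step 1: nested blocks.} Put $q_i=r_i+w-1$. The innovation $\eta^i_s$ enters the observations of the
round-$t$ encoder only if $t\in[s,s+q_i]$. If $q_i=0$, let $b_i=1$. Otherwise let $b_i$ be the power of two
in $[\frac32q_i,3q_i)$. Since $x^2/(x-1)\le\frac92$ on $[\frac32,3]$,
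\begin{equation}
\label{eq:block}
\frac{b_i^2}{b_i-q_i}\le\frac92\,(r_i+w),
\end{equation}
and the left side equals $1$ when $q_i=0$. Relabel the components so that $b_1\ge b_2\ge\cdots$.

For an offset $o\in\{0,\dots,b_1-1\}$, the \emph{level-$i$ blocks} are the intervals
$o+jb_i+\{0,\dots,b_i-1\}$, $j\in\Z$. Each level refines the previous one. Call $\eta^i_s$ \emph{interior}
if $[s,s+q_i]$ lies in a single level-$i$ block. Let $X_i^o$ be the sum of the interior innovations of
component $i$. Each $\eta_s^i$ is interior for exactly a fraction $(b_i-q_i)/b_i$ of the offsets. Hence
\[
\sum_{s\in S_i}\eta^i_s=\frac{b_i}{b_i-q_i}\operatorname*{avg}_oX_i^o.
\]
By \eqref{eq:score} and Jensen's inequality,
\begin{equation}
\label{eq:avg}
\Tr(\Omega_iJ)=\E\|\bar h_i^\top\score\|^2\le\Big(\frac{b_i}{b_i-q_i}\Big)^2
\operatorname*{avg}_o\E\big\|\E[X_i^o\mid M,U]\big\|^2.
\end{equation}

\emph{Step 2: conditional independence.} Fix $o$. Let $\Gcal_0$ be generated by $U$, $\xi^0$, and the
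non-interior innovations of all components. Let $\Gcal_i$ be generated by $\Gcal_{i-1}$ and the interior
innovations of component $i$.

Now fix $i$. For a level-$i$ block $K$, let $W_K$ be the collection of interior innovations $\eta^j_s$ with
$j\ge i$ and $s\in K$. The $W_K$ are independent of one another and of $\Gcal_{i-1}$. Because the blocks are
nested, an innovation in $W_K$ enters the observations of rounds in $K$ only. So, given $\Gcal_{i-1}$, the
observations of a round $t\in K$ are a function of $W_K$. For each fixed string $m$,
\[
\{M=m\}=\bigcap_{t=1}^T\big\{\tilde Q_t(Y_{t-w+1},\dots,Y_t,m_{1:t-1},U)=m_t\big\}.
\]
Given $\Gcal_{i-1}$, this event is a product set in the variables $W_K$. The $W_K$ therefore remain
independent given $(M,\Gcal_{i-1})$.

\emph{Step 3: the cost of one component.} Let $X_K$ be the sum of the interior innovations $\eta^i_s$ with
$s\in K$. It has at most $b_i-q_i$ terms. Write a hat for $\E[\,\cdot\mid M,\Gcal_{i-1}]$. For $K\ne K'$,
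Step~2 gives
\[
\E\langle\hat X_K,\hat X_{K'}\rangle=\E\langle X_K,X_{K'}\rangle=0.
\]
We apply, in order, Jensen's inequality, this orthogonality, Cauchy--Schwarz, and Lemma~\ref{lem:centroid}:
\begin{align}
\E\big\|\E[X_i^o\mid M,U]\big\|^2
&\le\E\Big\|\sum_K\hat X_K\Big\|^2=\sum_K\E\|\hat X_K\|^2
\le(b_i-q_i)\sum_{\eta^i_s\ \text{interior}}\E\|\hat\eta^i_s\|^2\notag\\
&\le2(b_i-q_i)\,\big[H(M\mid\Gcal_{i-1})-H(M\mid\Gcal_i)\big].\label{eq:one}
\end{align}
The lemma is used on the vector of all interior innovations of component $i$, which is independent of
$\Gcal_{i-1}$.

\emph{Step 4: summing over components.} Combining \eqref{eq:block}, \eqref{eq:avg} and \eqref{eq:one},
\[
\frac{\Tr(\Omega_iJ)}{r_i+w}\le9\operatorname*{avg}_o\big[H(M\mid\Gcal_{i-1})-H(M\mid\Gcal_i)\big],
\]
with $2$ in place of $9$ if $q_i=0$. The same offset serves all components. For each $o$, the sum over $i$
therefore telescopes to at most $H(M\mid\Gcal_0)\le BT\ln2$.
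\end{proof}

\begin{theorem}[Lower bound for correlated, anisotropic noise and encoders with memory]
\label{thm:main}
Let $\Lambda_n\ne0$ be the profile of any finite-range decomposition of the noise. For all $d,B,w,T\ge1$
and $R>0$,
\[
2\Risk_T\ \ge\ \bigg(\frac{\pi^2}{R^2}+\min\Big\{\frac1{\Tr\Lambda_T},\
\frac{9\ln2\cdot BT}{(\Tr\Lambda_w^{1/2})^2}\Big\}\bigg)^{-1}.
\]
Consequently, if $R\ge2\pi\eps$, an expected gap of $\eps^2$ requires both
\begin{equation}
\label{eq:necessary}
\Tr\Lambda_T\le4\eps^2\qquad\text{and}\qquad
T\ge\frac{(\Tr\Lambda_w^{1/2})^2}{4\eps^2\cdot9\ln2\cdot B}.
\end{equation}
If $w=1$ and all $r_i=0$, the constant $9$ may be replaced by $2$.
\end{theorem}

\begin{proof}
Suppose first that there are finitely many components. The first branch of the minimum is
Proposition~\ref{prop:stat}. The second is Lemma~\ref{lem:vt} with $A=\Lambda_w^{1/2}$, together with
Lemma~\ref{lem:multi}. In general, absorb the components with $i>N$ into $\xi^0$ and let $N\to\infty$.
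Finally, $\Risk_T\le\eps^2$ and $R\ge2\pi\eps$ force the minimum to be at least $1/(4\eps^2)$, which is
\eqref{eq:necessary}.
\end{proof}

For independent isotropic noise, $w=1$ and $R=2\pi\eps$, the prior in Lemma~\ref{lem:vt} is supported on
Kim's cube. Then \eqref{eq:necessary} is \eqref{eq:kim}, with the same constant.

\begin{remark}[New and borrowed ingredients]
\label{rem:credit}
The reduction is Kim's. The centroid bound, the additivity of Fisher information over independent parties,
and their use with van Trees come from \citet{bho,bo,kim}. Those tools already suffice for independent
anisotropic noise with $w=1$. What is new is the treatment of overlapping dependence: one score is
represented at every scale by \eqref{eq:score}, and a single random partition decouples all scales at once.
\end{remark}

\section{Achievability: Matching Upper Bounds}
\label{sec:upper}

A sum of a few observations can be much less noisy than each of them, for example when the noise alternates
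in sign. We therefore use a code whose variance depends only on the sum. The proofs for this section are in
Appendix~\ref{app:proofs}.

\begin{lemma}[Unbiased one-bit code for a sum]
\label{lem:sum}
Fix $k\ge1$ and $s>0$. There is a public-coin scheme in which party $j\le k$ sees only $y_j\in\R$ and sends
one bit, and the decoder outputs $\hat y$. With $y=\sum_jy_j$, for all inputs,
\[
\E\hat y=y,\qquad\E\hat y^2\le C_k\,s^2(1+|y|/s)^{k+3}.
\]
\end{lemma}

A \emph{$k$-tap filter} consists of real weights $a_1,\dots,a_k$ with sum $1$ and distinct lags
$l_1,\dots,l_k\in\{0,\dots,l\}$. The \emph{pair filter} has weights $\frac12,\frac12$ at lags $0,1$. Define
\[
\bar\xi_t=\frac1w\sum_{i=0}^{w-1}\xi_{t-i},\qquad
\zeta_t=\sum_{j=1}^ka_j\bar\xi_{t-l_j},\qquad\Sigma=\Cov(\zeta_t).
\]

\begin{theorem}[Achievability for every stationary Gaussian noise]
\label{thm:upper}
Let $n\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
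\item For any $k$-tap filter, any $B\ge1$, and $T\ge n+l+w$,
\[
2\Risk_T\le\E\Big\|\frac1n\sum_{t=1}^n\zeta_t\Big\|^2+C_k\,\frac{(\Tr\Sigma^{1/2})^2+dR^2}{Bn}.
\]
\item For the pair filter, $B\ge3$, and any integer $m\ge1$, using $2m$ further rounds replaces $dR^2$ by
$d^2R^2\,4^{-mB/(5d)}$.
\end{enumerate}
\end{theorem}

\subsection{Convex and reversible autocovariances}

Say that the noise is a \emph{mixture} if
\begin{equation}
\label{eq:mix}
\Gamma(j)=\sum_{\ell\ge1}(\ell-|j|)_+\,G_\ell+\int_{(-1,0)}\lambda^{|j|}\,\nu(d\lambda),
\end{equation}
where $G_\ell\succeq0$ and $\nu$ is a finite measure with positive semidefinite values. The matrices need
not commute. This class contains two familiar families.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \emph{Convex autocovariances:} $\Gamma(j)$ is symmetric, convex in $j\ge0$ in the semidefinite order,
and tends to $0$. Take $G_\ell=\Gamma(\ell-1)-2\Gamma(\ell)+\Gamma(\ell+1)$ and sum twice. Summability of
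$\Gamma$ is not needed.
\item \emph{Reversible autocovariances:} $\Gamma(j)=\int_{(-1,1)}\lambda^{|j|}\nu(d\lambda)$. The part with
$\lambda\ge0$ is convex. By the spectral theorem, this is the form taken by the autocovariance of a function
of a stationary reversible Markov chain, when there is no spectral mass at $\pm1$.
\end{itemize}
The rate is governed by the covariance of a trapezoidal average,
\[
V_n=\Cov\Big(\frac1n\sum_{t=1}^n\frac{\xi_{t-1}+\xi_t}2\Big),\qquad\text{so that}\quad
V_1=\frac{\Gamma(0)+\Gamma(1)}2.
\]

\begin{theorem}[Minimax rate for mixtures]
\label{thm:mix}
Assume \eqref{eq:mix}, $T\ge5$ and $1\le w\le T$. Put
\[
\Psi=\Tr V_T+\frac{(\Tr V_w^{1/2})^2}{BT}.
\]
Then, with absolute constants,
\[
c\min\{R^2,\Psi\}\ \le\ \Risk_T\ \le\ C\Big(\Psi+\frac{dR^2}{BT}\Big).
\]
If $B\ge3$, the term $dR^2/(BT)$ may be multiplied by $d\,2^{-BT/(23d)}$.
\end{theorem}

\noindent\textbf{Consequence.} The output $0$ gives $\Risk_T\le R^2/2$. Hence
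$\Risk_T\asymp\min\{R^2,\Psi\}$ in each of the following cases:
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item $R\sqrt d\le\Tr V_w^{1/2}$, which is the analogue of Kim's low-SNR regime;
\item $B\ge3$ and $BT\ge46\,d\log_2(dR/\Tr V_w^{1/2})$, that is, after a logarithmic start-up period.
\end{itemize}
At the scale $R=2\pi\eps$, neither condition is needed. By Theorem~\ref{thm:mix} and
Proposition~\ref{prop:comm}, a gap of $\eps^2$ requires $\Psi\le C\eps^2$ and $BT\ge d/2$. It is achieved
once $\Psi\le c\eps^2$ and $BT\ge Cd$.

For example, take the long-memory noise $\Gamma(j)=\sigma^2(1+|j|)^{-\gamma}I$ with $0<\gamma<1$. Then
$V_n\asymp_\gamma\sigma^2n^{-\gamma}I$. For $w=1$ and $\eps^2\le\sigma^2d$,
\[
T^\star(\eps)\asymp_\gamma\Big(\frac{\sigma^2d}{\eps^2}\Big)^{1/\gamma}+\frac{\sigma^2d^2}{B\eps^2}.
\]

\subsection{Autoregressive noise}

Let $\lag$ be the lag operator. Let $z_1,\dots,z_p$ be a multiset in the open unit disc that is closed under
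conjugation. Consider the stationary solution of
\begin{equation}
\label{eq:ar}
\prod_{j=1}^p(1-z_j\lag)\,\xi_t=\sigma_\infty\prod_{j=1}^p(1-z_j)\,\eta_t,\qquad
\eta_t\stackrel{\rm iid}{\sim}\Ncal(0,I_d).
\end{equation}
This is the general stable isotropic AR($p$) noise, and its autocovariance may oscillate at any frequency.
Its long-run variance per coordinate is $\sigma_\infty^2$. Define its \emph{coherence time} by
$\tau=\max_j|1-z_j|^{-1}>\frac12$.

\begin{theorem}[Complexity under autoregressive noise]
\label{thm:ar}
There is $c_p>0$ such that, for the noise \eqref{eq:ar}, all $d,B,w\ge1$, and
$\eps^2\le c_p\sigma_\infty^2d/\tau$,
\[
T^\star(\eps)\ \asymp_p\ \frac{\sigma_\infty^2d}{\eps^2}\max\Big\{1,\frac{d}{B(w+\tau)}\Big\}+\frac dB.
\]
\end{theorem}

\begin{corollary}[AR(1) noise]
\label{cor:ar1}
Let $\Gamma(j)=\sigma^2\rho^{|j|}I$ with $|\rho|<1$, and let $w=1$. For $\eps^2\le c(1+\rho)\sigma^2d$,
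\[
T^\star(\eps)\asymp\frac{\sigma^2d}{\eps^2}\Big[\frac{1+\rho}{1-\rho}+(1+\rho)\frac dB\Big].
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:ar}, $\sigma_\infty^2=\sigma^2(1+\rho)/(1-\rho)$ and $1+\tau\asymp\tau=1/(1-\rho)$. The
hypothesis on $\eps$ absorbs the final term $d/B$.
\end{proof}

\begin{remark}[The multiplicative claim fails]
\citet[Cor.~2]{kim} states the lower bound $\frac{1+\rho}{1-\rho}\frac{\sigma^2d}{\eps^2}\max\{1,d/B\}$. For
$B=1$ and $\rho=1-1/d$, this is of order $\sigma^2d^3/\eps^2$. Corollary~\ref{cor:ar1} achieves
$O(\sigma^2d^2/\eps^2)$ on a ball containing the hard cube. The argument given there whitens the noise by
granting the encoder its history, and then applies \eqref{eq:kim}, which holds only for memoryless encoders.
For $\rho\le0$ and $w=1$, Corollary~\ref{cor:ar1} shows that the stated order is correct.
\end{remark}

\section{Discussion}
\label{sec:discussion}

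\subsection{Practical reading}

Within the Gaussian quadratic model, the results have three consequences.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{Persistent noise lowers the precision that is useful.} Under autoregressive noise and at high
accuracy, about $\lceil d/(w+\tau)\rceil$ bits per round preserve the unquantized rate. In the long-memory
example, one bit does.
\item \textbf{A buffer substitutes for bits.} Averaging $w$ gradients before encoding is optimal in order.
Under autoregressive noise it gains more than a constant factor only when $w\gg\tau$.
\item \textbf{Samples and bits depend on different covariances.} For mixtures, the statistical cost is set by
$V_T$. The cost of memoryless quantization is set by $\Gamma(0)+\Gamma(1)$ alone.
\end{itemize}

\subsection{Limitations}

\paragraph{(L1) Scope of tightness.} Theorems~\ref{thm:main} and~\ref{thm:upper} apply to every stationary
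Gaussian noise, but we prove that they meet only for \eqref{eq:mix} and \eqref{eq:ar}. Band-limited noise,
for instance, has no nonzero profile.
\paragraph{(L2) Constants and start-up.} The constants are not sharp. For large $R$, our start-up period has
an extra factor of $d$ inside the logarithm compared with Proposition~\ref{prop:comm}, and it assumes $B\ge3$.
\paragraph{(L3) The model.} The noise law is known and does not depend on the queries. The lower bound holds
for any function class containing the quadratics. The upper bounds are for quadratics.

\subsection{Open directions}

The main case left open is a spectrum with a deep dip at frequency zero, such as a moving average with a root
near $1$. Cancelling such noise seems to need many taps, and we do not know the exact price in bits. It is
also open whether Lemma~\ref{lem:multi} holds with the constant $2$ for all convex autocovariances when $w=1$.

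\appendix

\section{Deferred Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
By scaling, take $s=1$. Party $j$ forms $N_j=\lfloor y_j+\phi_j\rfloor$, with $\phi_j$ uniform on $[0,1]$.
Then $N=\sum_jN_j$ satisfies $\E N=y$ and $|N|\le|y|+k$.

Let $[N]_i$ be the residue of $N$ modulo $3^i$ of least absolute value, so that $[N]_0=0$. For $i\ge1$ put
$D_i(N)=[N]_i-[N]_{i-1}$. This depends only on $N$ modulo $3^i$ and has absolute value at most $3^i$. It
vanishes unless $3^i\le6|N|$. Moreover, $\sum_iD_i(N)=N$.

The public coin picks a level $i\ge1$ with probability $2^{-i}$, and independent uniform residues
$e_1,\dots,e_k$ modulo $3^i$. Party $j$ reports whether $N_j\equiv e_j$. If all parties say yes, which has
probability $3^{-ik}$ given $i$, the decoder outputs $\hat y=2^i3^{ik}D_i(e_1+\dots+e_k)$. Otherwise it
outputs $0$. Given $N_1,\dots,N_k$, the mean of $\hat y$ is $\sum_iD_i(N)=N$. Its second moment is
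\[
\sum_i2^i3^{ik}D_i(N)^2\le\sum_{i\ge1:\,3^i\le6|N|}3^{i(k+3)}\le2\,(6|N|)^{k+3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Always query $x_t=0$. From round $w$ on, the encoder knows $\bar Y_t=\theta+\bar\xi_t$. For a number
$\alpha>0$ chosen below, put
\[
P=(\Sigma^{1/2}+\alpha I)^{-1},\qquad s^2=\Tr P^{-1}=\Tr\Sigma^{1/2}+d\alpha.
\]
Suppose that, before the last $n+l$ rounds, both sides know a center $\tilde\theta$. Suppose also that it is
a function of $\theta$ and the noise, and that
\begin{equation}
\label{eq:center}
\E\|P^{1/2}(\theta-\tilde\theta)\|^{k+3}\le C_k\,s^{k+3}.
\end{equation}

\emph{The estimator.} Create one \emph{instance} for each $t\in\{T-n+1,\dots,T\}$ and each bit position
$b\le B$. Instance $(t,b)$ has its own public vector $u\sim\Ncal(0,P)$ and its own copy of the code of
Lemma~\ref{lem:sum} at scale $s$. Its party $j$ is the encoder of round $t-l_j$, with input
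$a_j\langle u,\bar Y_{t-l_j}-\tilde\theta\rangle$. These inputs sum to $\langle u,Z_t\rangle$, where
$Z_t=\theta-\tilde\theta+\zeta_t$.

A round belongs to several instances. To share its bits, every pair of a round $t'$ and a position $b$ draws
an independent public \emph{role} $j$, uniform on $\{1,\dots,k\}$. That position then carries party $j$'s bit
for instance $(t'+l_j,b)$, or $0$ if there is no such instance. Each round sends exactly $B$ bits. An instance
is \emph{complete} if all $k$ of its bits are sent, which has probability $k^{-k}$. Set
\[
X_{t,b}=k^k\,\Ind\{\text{complete}\}\ \hat y\,P^{-1}u,\qquad
\hat x=\tilde\theta+\frac1{nB}\sum_{t,b}X_{t,b}.
\]

\emph{Its error.} Given the noise, $X_{t,b}$ has mean $P^{-1}\E[uu^\top]Z_t=Z_t$. We have
$P^{-1}u\sim\Ncal(0,P^{-1})$ and $\langle u,Z_t\rangle\sim\Ncal(0,\|P^{1/2}Z_t\|^2)$. Lemma~\ref{lem:sum} and
Cauchy--Schwarz therefore give
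\[
\E\big[\|X_{t,b}\|^2\mid\xi\big]\le C_k\,s^4\big(1+\|P^{1/2}Z_t\|/s\big)^{k+3}.
\]
The Gaussian vector $P^{1/2}\zeta_t$ has second moment $\Tr(P\Sigma)\le s^2$, so its moment of order $k+3$ is
at most $C_ks^{k+3}$. With \eqref{eq:center}, this yields $\E\|X_{t,b}\|^2\le C_ks^4$.

Given the noise, $X_{t,b}$ and $X_{t',b'}$ are independent unless $b=b'$ and $t-t'$ is a difference of two
lags. Each term is thus correlated with at most $k^2$ terms. Splitting $\hat x-\theta$ into its conditional
mean and the remainder, and using stationarity,
\[
\E\|\hat x-\theta\|^2\le\E\Big\|\frac1n\sum_{t=1}^n\zeta_t\Big\|^2
+C_k\,\frac{(\Tr\Sigma^{1/2})^2+d^2\alpha^2}{nB}.
\]

\emph{Part (a).} Take $\tilde\theta=0$ and $\alpha=R/\sqrt d$. Then
$\|P^{1/2}\theta\|^2\le R^2/\alpha=d\alpha\le s^2$, so \eqref{eq:center} holds.

\emph{Part (b).} Here $k=2$. Let $N=\lfloor mB/(5d)\rfloor$, $s_j=R2^{-j}$ and $\alpha=s_N$. Work in an
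eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Group rounds $w+1,\dots,w+2m$ into consecutive pairs.
A \emph{test} uses three bits from each round of a pair, so there is room for $m\lfloor B/3\rfloor\ge dN$
tests. Assign one test to each coordinate $i$ and each level $j\in\{1,\dots,N\}$.

In a test on rounds $(t-1,t)$, the encoders hold $y_1=\bar Y_{t-1,i}/2$ and $y_2=\bar Y_{t,i}/2$. They send
$\lfloor y_1/s_j\rfloor$ and $\lfloor y_2/s_j\rfloor$ modulo $8$. This reveals the coset $z+8s_j\Z$, where
\[
z=s_j\big(\lfloor y_1/s_j\rfloor+\lfloor y_2/s_j\rfloor+1\big),\qquad|z-\theta_i-\zeta_{t,i}|\le s_j.
\]
Let $v_0=0$, let $v_j$ be a point of this coset nearest to $v_{j-1}$, and put $\tilde\theta_i=v_N$. Always
$|v_j-v_{j-1}|\le4s_j$.

Call level $j$ \emph{good} if $|\zeta_{t,i}|<s_j/3$. Suppose $|v_{j-1}-\theta_i|<\frac83s_j$, as is true for
$j=1$. If level $j$ is good, then $|z-v_{j-1}|<4s_j$. Hence $v_j=z$ and
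$|v_j-\theta_i|<\frac43s_j=\frac83s_{j+1}$. So the final error is at most $2\alpha$ if all levels are good.
If $j$ is the first level that is not good, the final error is at most $\frac83s_j+8s_j\le11s_j$. With
$g\sim\Ncal(0,\lambda_i)$,
\[
\E|\tilde\theta_i-\theta_i|^5\le(2\alpha)^5+11^5\,\E\sum_js_j^5\,\Ind\{s_j\le3|g|\}
\le C\big(\alpha+\sqrt{\lambda_i}\big)^5.
\]
Finally, apply Minkowski's inequality in $L^{5/2}$ to
$\|P^{1/2}(\tilde\theta-\theta)\|^2=\sum_i(\tilde\theta_i-\theta_i)^2/(\alpha+\sqrt{\lambda_i})$. This gives
\eqref{eq:center}. Since $\alpha^2\le4R^2\,4^{-mB/(5d)}$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
\emph{A decomposition.} The term $(\ell-|j|)_+G_\ell$ is the autocovariance of
$G_\ell^{1/2}(\eta_t+\dots+\eta_{t-\ell+1})$. This moving average has range $\ell-1$ and $\Omega=\ell^2G_\ell$.
For $-1<\lambda<0$, the sequence $\lambda^{|j|}$ has spectral density
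\[
S_\lambda(\omega)=\frac{1-\lambda^2}{(1+\lambda)^2+4|\lambda|\cos^2(\omega/2)}.
\]
From this formula,
\begin{equation}
\label{eq:neg}
\cos^2(\omega/2)\,S_\lambda(\omega)\ \le\ S_\lambda(0)\ \le\ S_\lambda(\omega).
\end{equation}
By the right inequality, the integral in \eqref{eq:mix} is the autocovariance of white noise with covariance
$\Omega_-=\int_{(-1,0)}S_\lambda(0)\,\nu(d\lambda)$ plus an independent Gaussian sequence. Taking that
sequence as $\xi^0$ gives the profile
\[
\Lambda_n=\sum_{\ell\ge1}\frac{\ell^2G_\ell}{\ell-1+n}+\frac{\Omega_-}n.
\]

\emph{Comparison with $V_n$.} The trapezoidal weights are nonnegative, sum to $1$, are at most $1/n$, and
occupy $n+1$ positions. Convolve them with $\ell$ ones. The resulting weights sum to $\ell$, are at most
$\min\{1,\ell/n\}$, and occupy $n+\ell$ positions. Their sum of squares is the coefficient of $G_\ell$ in
$V_n$. It therefore lies between $\ell^2/(n+\ell)$ and $\ell^2/\max\{\ell,n\}$.

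The pair filter multiplies a spectral density by $\cos^2(\omega/2)$. By \eqref{eq:neg}, the coefficient of
$\nu(d\lambda)$ in $V_n$ thus lies between $S_\lambda(0)/(n+1)$ and $S_\lambda(0)/n$. Altogether,
\begin{equation}
\label{eq:compare}
\tfrac12\Lambda_n\preceq V_n\preceq2\Lambda_n.
\end{equation}

\emph{Lower bound.} The map $X\mapsto\Tr X^{1/2}$ is monotone. So Theorem~\ref{thm:main} and
\eqref{eq:compare} give $\Risk_T\ge c\min\{R^2,\Psi\}$. (If the profile is zero, then $\Psi=0$.)

\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with the pair filter, $n=m=\lfloor T/5\rfloor\ge T/9$, and
the window $w'=\min\{w,n\}\ge w/9$. This takes at most $3n+w'+1\le T$ rounds, and $\Sigma=V_{w'}$. The mean of
$n$ consecutive $\zeta_t$ is an average of $w'$ translates of the trapezoidal average defining $V_n$. Its
second moment is therefore at most $\Tr V_n$.

For $a\le a'$ we have $\Lambda_a\preceq(a'/a)\Lambda_{a'}$. With \eqref{eq:compare}, this gives
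$V_n\preceq36V_T$ and $V_{w'}\preceq36V_w$. Both upper bounds follow, the second because
$4^{-mB/(5d)}\le2^{-BT/(23d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
\emph{Lower bound.} For $|\omega|\le\pi$,
\[
|1-z_je^{\mathrm i\omega}|\le|1-z_j|+|\omega|\le|1-z_j|(1+\tau|\omega|).
\]
Each coordinate of the noise therefore has spectral density
$S(\omega)\ge\sigma_\infty^2(1+\tau|\omega|)^{-2p}$. Let $\ell=\lceil\tau\rceil$ and
$D(\omega)=\ell^{-1}\sum_{j<\ell}e^{\mathrm ij\omega}$. Then
\[
|D(\omega)|\le\min\Big\{1,\frac\pi{\ell|\omega|}\Big\}\le\frac{1+\pi}{1+\tau|\omega|},
\qquad\text{so}\qquad S\ge\sigma_\infty^2(1+\pi)^{-2p}|D|^{2p}.
\]
The last expression is the spectral density of a moving average of range $p(\ell-1)\le p\tau$. The nonnegative
difference is the spectral density of an independent remainder. We obtain a profile with
\[
\Lambda_n\succeq\frac{(1+\pi)^{-2p}\sigma_\infty^2}{n+p\tau}\,I.
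\]
The first condition in \eqref{eq:necessary} gives $T+p\tau\ge(1+\pi)^{-2p}\sigma_\infty^2d/(4\eps^2)$. For
small $c_p$, the term $p\tau$ is at most half of the right side. This gives the branch
$\sigma_\infty^2d/\eps^2$. The second condition gives the branch $\sigma_\infty^2d^2/(B(w+\tau)\eps^2)$.
Proposition~\ref{prop:comm} gives the term $d/B$.

\emph{Upper bound.} Let $\ell_j=\lceil|1-z_j|^{-1}\rceil$, and use the filter
\[
a(\lag)=\prod_{j=1}^p\frac{1-z_j^{\ell_j}\lag^{\ell_j}}{1-z_j^{\ell_j}}.
\]
Conjugate roots have the same $\ell_j$, so its coefficients are real. They sum to $1$, at most $2^p$ of them
are nonzero, and the largest lag is $l\le3p\tau$. By \eqref{eq:ar},
\[
a(\lag)\,\xi_t=\sigma_\infty\prod_{j=1}^pg_j(\lag)\,\eta_t,\qquad
g_j(\lag)=\frac{\sum_{i<\ell_j}z_j^i\lag^i}{\sum_{i<\ell_j}z_j^i}.
\]
We have $|1-z_j^i|\le i|1-z_j|$ and $(\ell_j-1)|1-z_j|\le1$. So the denominator of $g_j$ has modulus at least
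$\ell_j/2$. Its coefficient sequence thus satisfies $\|g_j\|_1\le2$ and $\|g_j\|_\infty\le2/\ell_j$.

Now use $\|fg\|_1\le\|f\|_1\|g\|_1$, $\|fg\|_\infty\le\|f\|_\infty\|g\|_1$ and
$\|f\|_2^2\le\|f\|_1\|f\|_\infty$. For any window $w'$ and any $n$, they give
\[
\Sigma\preceq\frac{4^p\sigma_\infty^2}{\max\{w',\tau\}}\,I,\qquad
\E\Big\|\frac1n\sum_{t=1}^n\zeta_t\Big\|^2\le\frac{4^p\sigma_\infty^2d}n.
\]
Let $N$ be the rate in the statement. Taking $c_p\le1$, the hypothesis on $\eps$ gives $N\ge\tau>\frac12$.
Let $n\ge N$ and $w'=\min\{w,n\}$. With $R=2\pi\eps$ and $T=2n+l$, Theorem~\ref{thm:upper}(a) gives
\[
\Risk_T\le C_p\Big(\frac{\sigma_\infty^2d}n+\frac{\sigma_\infty^2d^2}{Bn\max\{w',\tau\}}+\frac{d\eps^2}{Bn}\Big).
\]
The first and third terms in parentheses are at most $\eps^2N/n$. The second is at most $2\eps^2N/n$ if
$w'=w$. If $w'=n$, it is at most $(\sigma_\infty^2d/n)(d/(Bn))\le\eps^2(N/n)^2$. Choosing
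$n=\lceil C_p'N\rceil$ with $C_p'$ large gives $\Risk_T\le\eps^2$ with $T=O_p(N)$.
\end{proof}

\end{document}
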